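# One Covariate at a Time Multiple Testing with Many Signals and Pseudo-signals: Sharp Conditions for Selecting the Approximating Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how large a model can be selected by the multi-stage One Covariate at a Time Multiple Testing (OCMT) procedure. With $T$ observations, the original guarantee requires a fixed number of signals, $o(T^{1/3})$ pseudo-signals and a later-stage critical value exponent $\delta^*>2$. We leave the procedure unchanged. Under the conditions used in the original proof, we show that signals and pseudo-signals can together number $\sqrt T$, up to logarithmic factors. If the noise variables are independent of the rest of the model, they can number $T$, again up to logarithmic factors. Neither power of $T$ can be raised, and $\delta^*>1$ suffices in both cases. For Gaussian data the model can contain $\rho T$ covariates, and the exact threshold is then $\delta^*=1/(1-\rho)$. For well-conditioned signals of comparable size, the number of stages needed to find them is logarithmic in their number.

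**Keywords:** multiple testing, model selection, high dimensionality, hidden signals, many regressors

**JEL Classifications:** C52, C55

## 1 Introduction

This paper sharpens the selection theory for the OCMT procedure of Chudik, Kapetanios and Pesaran (2018), henceforth CKP. The procedure tests each of $n$ covariates separately, admits all that are significant, and repeats the tests conditional on those admitted. It succeeds if it ends with an *approximating model*. Such a model contains all $k$ signals, possibly some of the $k^*$ pseudo-signals correlated with them, and no noise variable. Exponents $\delta$ and $\delta^*$ set the critical values in the first and later stages.

Theorem 1 of CKP gives success with probability tending to one when $k$ is fixed, $n$ is polynomial in $T$, $k^*=O(T^d)$ with $d<1/3$, $\delta>1$ and $\delta^*>2$. It also requires projections on the selected covariates to have boundedly many nonzero coefficients.

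Later work has reached exponents $d<1/2$. Chudik, Pesaran and Sharifvaghefi (2024) use this range for post-selection estimation, with fixed $k$, a single stage and no hidden signals. Su et al. (2023) study a multi-stage version for additive models with independent observations, and also consider a growing number of signals. Their main results keep the pseudo-signal exponent below $1/2$, restrict the largest eigenvalue of the design, and inflate the threshold by a diverging factor. Sharifvaghefi (2025) reduces the number of pseudo-signals by first removing estimated common factors.

Related procedures admit one covariate per step. Kozbur (2020) obtains error and sparsity bounds for testing-based forward selection. Kapetanios, Sarafidis and Ventouri (2026) recover the true model when signals dominate their proxies, and obtain an approximating model for fixed $k$ and $k^*$.

Our results concern the multi-stage procedure as CKP define it. The table compares the ranges in which success has probability tending to one for $\delta>1$. Here $\ell$ is a fixed power of $\ln n$.

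| Result | $k$ | $k+k^*$ | $\delta^*$ |
|---|---|---|---|
| CKP, Theorem 1 | fixed | $O(T^d)$, $d<1/3$ | $>2$ |
| Theorem 1(I), uncorrelated noise | may grow | $\le\sqrt T/\ell$ | $>1$ |
| Theorem 1(II), independent noise | may grow | $\le T/\ell^2$ | $>1$ |
| Theorem 2, Gaussian data | $\le c_0T/\ln n$ | $\le\rho T$, $\rho<1$ | $>1/(1-\rho)$ |

None of our results needs sparse projections, and $\ln n$ may grow as a power of $T$. Proposition 2 gives matching counterexamples. In particular, $\sqrt T$ is a real barrier when noise variables are only uncorrelated with the model, but not when they are independent of it.

Several ideas come from elsewhere. OCMT resembles the stagewise matching pursuit of Donoho et al. (2012). We compare it with a run that cannot see the noise variables, as Tropp and Gilbert (2007), Fletcher and Rangan (2012) and Joseph (2013) do for orthogonal matching pursuit. Fletcher and Rangan use the orthogonal increments of nested residuals to avoid a union bound over steps, and we adapt this idea to non-Gaussian martingale differences. Our stage bound parallels the rate of the conjugate gradient method. The $\sqrt T$ barrier comes from a many-regressors bias of the kind studied by Cattaneo, Jansson and Ma (2019).

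Section 2 sets out the model and the procedure. Section 3 states the main theorem. Section 4 treats Gaussian data and the necessity of the conditions, and Section 5 concludes. Proofs are in the Appendix.

**Notations:** Limits are taken as $n,T\to\infty$ with $\ln T=O(\ln n)$, and $L=\ln n$. The design may change with $T$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $T$ and may vary between lines. Bold letters denote observation vectors and matrices. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_1$ for the $L_1$ norm.

## 2 True and Approximating Models and the OCMT Path

The data are generated by

$$y_t=a+\sum_{i=1}^k\beta_ix_{it}+u_t,\qquad t=1,\dots,T,\tag{1}$$

where $k\ge1$ and $0<|\beta_i|\le C$. Put $\beta_{\min}=\min_{i\le k}|\beta_i|$ and $m=k+k^*<n$. The signals are indexed by $K=\{1,\dots,k\}$, and the signals and pseudo-signals together by $B=\{1,\dots,m\}$. Every regression includes an intercept, so we may shift the covariates to have $\sum_tE(x_{it})=0$.

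For linear combinations $g,\tilde g$ of $1,x_1,\dots,x_n,u$ with time-invariant coefficients, let

$$\langle g,\tilde g\rangle=T^{-1}\sum_tE(g_t\tilde g_t),\qquad \|g\|_*^2=\langle g,g\rangle,\qquad\sigma_{ij}=\langle x_i,x_j\rangle .$$

The covariates $i>m$ are the noise variables, and satisfy $\sigma_{ij}=0$ for all $j\in B$. Let $\lambda$ be the smallest eigenvalue of $\Sigma=(\sigma_{ij})_{i,j\in B}$, and let $\Lambda$ be the largest eigenvalue of $(\sigma_{ij})_{i,j\in K}$.

For an index set $S$, let $\mathbf M_S$ project off the constant and the vectors $\mathbf x_j$, $j\in S$. Put $\mathbf r_S=\mathbf M_S\mathbf y$. The $t$-ratio of CKP for covariate $i\notin S$ can be written as

$$t_i(S)=\frac{\sqrt T\,R_i(S)}{\sqrt{1-R_i(S)^2}},\qquad R_i(S)=\frac{\mathbf x_i'\mathbf r_S}{\|\mathbf M_S\mathbf x_i\|\,\|\mathbf r_S\|},\tag{2}$$

where $R_i(S)=0$ if its denominator vanishes. For a fixed $p>0$, the critical value function is

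$$c_p(n,\delta)=\Phi^{-1}\Big(1-\frac p{2n^\delta}\Big),\qquad\text{so that}\quad c_p^2(n,\delta)=(2+o(1))\delta L .$$

OCMT starts from $\hat S_0=\emptyset$. Stage $j$ forms $\hat S_j$ by adding every $i$ for which $|t_i(\hat S_{j-1})|$ exceeds the critical value. This value is $c_p(n,\delta)$ for $j=1$ and $c_p(n,\delta^*)$ afterwards, with $\delta,\delta^*>0$ fixed. The procedure stops when nothing is added. We write $\hat P$ for the number of stages that add a covariate and $\hat S$ for the final set, and put $\hat S_j=\hat S$ for $j>\hat P$.

Success is the event $\mathcal A_0=\{K\subseteq\hat S\subseteq B\}$. The true positive, false positive and false discovery rates are

$$TPR=\frac{|\hat S\cap K|}{k},\qquad FPR=\frac{|\hat S\setminus K|}{n-k},\qquad FDR=\frac{|\hat S\setminus B|}{|\hat S|+1}.$$

The procedure has a population counterpart. For $S\subseteq B$ and $i\notin S$, project $x_i$ and $y$ on $1$ and $x_j$, $j\in S$, using $\langle\cdot,\cdot\rangle$. Let $\gamma_{i,S}$ be the vector of slopes for $x_i$. Let $v_{i,S}$ and $\eta_S$ be the two residuals, each scaled to have $\|\cdot\|_*=1$. The standardised net impact of covariate $i$ is $\theta_i(S)=\langle v_{i,S},\eta_S\rangle$. The *population path* is

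$$S_0=\emptyset,\qquad S_{j+1}=S_j\cup\{i\notin S_j:\theta_i(S_j)\ne0\},$$

and $P_0$ is the first $j$ with $S_{j+1}=S_j$. Finally, let

$$\Gamma=1+\max\{\|\gamma_{h,S}\|_1:\ h\in K,\ S\subseteq B\setminus\{h\}\}.$$

## 3 Multiple Testing with Many Signals and Pseudo-signals

The first three assumptions are maintained throughout.

**Assumption 1.** $\lambda\ge c$, and $\sigma_{ii}\ge c$ for all $i>m$.

**Assumption 2.** Put $x_{0t}=1$. The data are adapted to a filtration $(\mathcal F_t)$ such that, for $0\le i,j\le n$,

$$E(x_{it}x_{jt}\mid\mathcal F_{t-1})=E(x_{it}x_{jt}),\quad E(x_{it}u_t\mid\mathcal F_{t-1})=0,\quad E(u_t^2\mid\mathcal F_{t-1})=\sigma^2\ge c .$$

**Assumption 3.** For some fixed $s>0$ and all $i$, $t$ and $z>0$, both $\Pr(|x_{it}|>z)$ and $\Pr(|u_t|>z)$ are at most $C\exp(-cz^s)$.

We put $\ell=L^{2+2/s}$. The main theorem needs only one of the next two assumptions.

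**Assumption 4.** For each $S\in\{S_0,\dots,S_{P_0}\}$ and $i\notin S$, one of the following holds:

(i) $\theta_i(S)=0$ and $T^{-1}\sum_tE(v_{i,S,t}^2\eta_{S,t}^2\mid\mathcal F_{t-1})\le1$ almost surely;

(ii) $|\theta_i(S)|\ge\ell\,(1+\|\gamma_{i,S}\|_1)/\sqrt T$.

**Assumption 5.** Each noise series $\mathbf x_i$ has time-invariant mean and variance, and is independent of $\mathbf W=(\mathbf x_1,\dots,\mathbf x_m,\mathbf u)$.

Assumptions 1–3 correspond to Assumptions 1–4 of CKP, in the form used by their Lemmas A6–A8. Thus the eigenvalue bound concerns the population matrix, and one filtration serves for all products. We do not bound the largest eigenvalue of $\Sigma$ or the correlations among noise variables.

Assumption 4 records the two cases covered by Lemma A10 of CKP, on which their theorem rests. In the first case the net impact is zero and the variance of the product factorises, which they deduce from independence at their equation (B.55). In the second case the net impact has order $T^{-\vartheta}$ with $\vartheta<1/2$. Their sparsity assumption bounds $\|\gamma_{i,S}\|_1$, so (ii) then holds. A variance condition is not among their numbered assumptions, but Proposition 2(d) shows that one is needed.

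Assumption 5 dispenses with this dichotomy. Net impacts may lie close to the critical value, so the selected sets may remain random in the limit. Signals and pseudo-signals need not be independent of the errors.

CKP show that $P_0\le k$. To improve on this, let $\Omega=\Lambda/\lambda$ and

$$\bar P=\min\Big\{k,\ 1+\Big\lfloor4\sqrt\Omega\,\ln\frac{2\sqrt\Omega\,\|\beta\|^2}{\beta_{\min}^2}\Big\rfloor\Big\}.\tag{3}$$

**Proposition 1.** *Under Assumptions 1–3, $K\subseteq S_{P_0}\subseteq B$ and $P_0\le\bar P$.*

If $k\ge2$ and the coefficients have a common order of magnitude, then $\bar P=O(\ln k)$ for bounded $\Lambda$. Without that bound, $\Lambda\le Ck$ still gives $\bar P=O(\sqrt k\ln k)$.

**Theorem 1.** *Consider model (1) under Assumptions 1–3. Suppose that either*

*(I) Assumption 4 holds, $m\le\sqrt T/\ell$ and $mP_0\le n\ell$; or*

*(II) Assumption 5 holds, $m\le T/\ell^2$ and $\beta_{\min}\ge\ell\,(\Gamma/\sqrt T+m/T)$.*

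*Fix any $0<\varkappa<1$ and put $\pi_n=n^{1-\varkappa\delta}+n^{1-\varkappa\delta^*}$. Then:*

*(a) With probability $1-O(\pi_n)$, all signals are selected within $\bar P$ stages. Under (I), with probability $1-O(\pi_n)$ the procedure follows the population path and $\hat P=P_0$.*

*(b) The approximating model is selected with probability*

$$\Pr(\mathcal A_0)=1-O\big(n^{1-\varkappa\delta}\big)-O\big(n^{1-\varkappa\delta^*}\big).\tag{4}$$

*(c) $E(TPR)=1-O(\pi_n)$, $E(FPR)\le k^*/(n-k)+O(\pi_n)$ and $E(FDR)=O(\pi_n)$.*

The condition $mP_0\le n\ell$ is automatic if $k$ is bounded or $n\ge T$. Case (I) therefore covers the growth rates in CKP. Their bound (30) has $n^{2-\varkappa\delta^*}$ where (4) has $n^{1-\varkappa\delta^*}$.

**Remark 1.** Since $\lambda\|\gamma_{h,S}\|^2\le\sigma_{hh}$, we always have $\Gamma\le C\sqrt m$. If the coefficients are bounded away from zero, the condition on $\beta_{\min}$ in (II) therefore holds whenever $m=o(T/\ell^2)$. For equicorrelated covariates with nonnegative correlation, $\Gamma\le2$, and much weaker signals are allowed.

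**Remark 2.** Parts (a) and (c) are deduced from the event that no noise variable enters. The corresponding bounds in CKP also address runs in which noise variables have entered, and some of their remainder terms are smaller. We do not claim to improve those terms.

## 4 Extensions

### 4.1 Models of size proportional to the sample

For Gaussian data the factors of $\ell$ can be removed.

**Theorem 2.** *Suppose that Assumptions 1–3 hold and that $(x_{1t},\dots,x_{nt},u_t)$ is Gaussian and i.i.d. over $t$. Let $L=o(T)$ and $\limsup m/T\le\rho<1$. There are constants $c_0,C_0>0$ such that, if*

$$k\le c_0T/L\qquad\text{and}\qquad\beta_{\min}\ge C_0\,\Gamma\sqrt{L/T},\tag{5}$$

*then for every $0<\varkappa<1$,*

$$\Pr(\mathcal A_0)=1-O\big(n^{1-\varkappa\delta}\big)-O\big(n^{1-\varkappa(1-\rho)\delta^*}\big).$$

*The constants depend only on $\rho$, $\delta$, $\delta^*$ and the constants in the model and assumptions.*

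The factor $1-\rho$ arises because CKP divide the residual sum of squares by $T$. Together with Proposition 2(a), the theorem shows that their choice $\delta^*=2$ works for $\rho<1/2$ and can fail for every $\rho>1/2$.

**Remark 3.** CKP implement the procedure with $(\delta,\delta^*)=(1,2)$, where their bound on $\Pr(\mathcal A_0)$ is uninformative. Under the conditions of Theorem 2, with $\rho<1/2$ and $L^3=o(T)$, this choice gives $\liminf\Pr(\mathcal A_0)\ge1-p$. The proof follows that of the theorem.

### 4.2 Necessity of the conditions

**Proposition 2.** *Let $n\ge2m$ and $L=o(T)$. In each design below the observations are i.i.d. over $t$, Assumptions 1–3 hold, and $\Pr(\mathcal A_0)\to0$.*

*(a) The variables $f_t,\xi_{it},u_t$ are independent $N(0,1)$. We set $x_{it}=f_t+\xi_{it}$ for $i\le m$, $x_{it}=\xi_{it}$ for $i>m$, and $y_t=x_{1t}+u_t$. Here $m/T\to\rho\in[0,1)$, and either $\delta<1$ or $(1-\rho)\delta^*<1$.*

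*(b) The variables $x_{it},u_t$ are independent $N(0,1)$, $k^*=0$, all signal coefficients equal $\beta_1$, and $\delta>1$. Either $T=o(kL)$ or $\beta_1=o(\sqrt{L/T})$.*

*(c) The variables $f_t,\xi_{it},\varsigma_t$ are independent uniform signs. We set $x_{1t}=f_t+\xi_{1t}$,*

$$x_{it}=f_t+\sqrt2\,I(\varsigma_t=1)\,\xi_{it}\quad(2\le i\le m),\qquad x_{it}=\xi_{it}\quad(i>m),$$

*$u_t=\varsigma_tx_{nt}$ and $y_t=x_{1t}+u_t$. Here $m/\sqrt{TL}\to\infty$, $m\le T/\ell^2$, and $\delta,\delta^*$ are arbitrary. This design satisfies Assumption 4.*

*(d) The variables $x_{1t},\xi_{it},\varepsilon_t,\varsigma_t$ are independent. The first is a uniform sign, the next two are $N(0,1)$, and $\varsigma_t$ equals $\sqrt\omega$ with probability $1/\omega$ and zero otherwise. We set $m=1$, $x_{it}=\varsigma_t\xi_{it}$ for $i\ge2$, $u_t=\varsigma_t\varepsilon_t$ and $y_t=x_{1t}+u_t$. Here $\omega>\max(1,2\delta-1)$ is fixed.*

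Part (a) shows that the thresholds for $\delta$ and $\delta^*$ are exact, and that the power of $T$ in case (II) cannot be raised. Part (b) shows that both orders in (5) are necessary when $\Gamma=1$. Part (c) shows that $\sqrt T$ cannot be replaced by a higher power in case (I). Part (d) shows that the variance condition in Assumption 4 cannot be dropped.

**Remark 4.** The second term of (3) is attained up to an absolute constant. The example adapts the tridiagonal construction used for lower bounds in optimisation (Nesterov, 2004). Take $1/2\le q<1$, $m=k\ge(1-q)^{-2}$, and independent standard normal series $\xi_1,\dots,\xi_k,u$. With $\xi_{k+1}=0$, let $x_i=\xi_i-q\xi_{i+1}$ and $\beta_i=q^{i-1}$, so that $y=a+\xi_1+u$.

Given $x_1,\dots,x_j$, the residual of $y$ involves only $u$ and $\xi_1,\dots,\xi_{j+1}$. Only $x_{j+1}$ can then have a nonzero net impact, so $P_0=k$. On the other hand, $\sqrt\Omega\le2/(1-q)$ and $\|\beta\|^2/\beta_{\min}^2\le q^{-2k}/(1-q)$. The second term of (3) is therefore at most $65k$.

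## 5 Conclusion

The size of the model that OCMT can select depends on how the noise variables relate to it. Up to logarithmic factors, the limit is $\sqrt T$ under uncorrelatedness and $T$ under independence. In either case the number of signals can grow, and repeated testing requires no increase in the critical value exponent. For Gaussian data, an increase becomes necessary only when the model absorbs a positive fraction of the sample.

We have not optimised the logarithmic factors in Theorem 1. Serially correlated covariates are also left for future work.

## A Appendix

### A.1 Additional notations and definitions

We take $a=0$, which changes no $t$-ratio, and write $E_{t-1}$ for expectation given $\mathcal F_{t-1}$. Let $D=CL^{1/s}$ and $\Delta=CD\sqrt{mL/T}$, with sufficiently large constants. If $m\le T/\ell^2$, then $\Delta\to0$. Let $\mathcal H_0$ be the span of $1,x_1,\dots,x_m,u$, and let $\mathcal H_i$ be the span of $\mathcal H_0$ and $x_i$.

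An event is *overwhelming* if, for any prescribed $A$, the constants describing it can be chosen so that it fails with probability $O(n^{-A})$. Our bounds are uniform in the indices involved, so intersections of $n^{O(1)}$ such events are overwhelming.

Since $L=o(T)$ in all our results, (2) gives the following for a test with exponent $\bar\delta\in\{\delta,\delta^*\}$:

$$\text{significance}\ \Rightarrow\ TR_i(S)^2\ge(2-o(1))\bar\delta L,\qquad\text{insignificance}\ \Rightarrow\ TR_i(S)^2\le CL.\tag{A.1}$$

The *restricted run* applies OCMT to the covariates in $B$ only, keeping the original critical values. Its sets $\tilde S_0\subset\dots\subset\tilde S_J$, where $J\le m$, are functions of $\mathbf W$. By induction, OCMT coincides with the restricted run unless some noise variable is significant given one of these sets. The relevant exponent is $\delta$ for $\tilde S_0$ and $\delta^*$ for the others.

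### A.2 Lemmas

Lemma A1 gives tail bounds with the Gaussian constant; its first part is due to Delyon (2009). Lemma A2 controls sample moments. Lemmas A3 and A4 are deterministic.

**Lemma A1.** *Let $d_1,\dots,d_T$ be square-integrable martingale differences, and let $z,V,b>0$.*

*(i) $\Pr\big(|\sum d_t|\ge z\sqrt V,\ \sum(d_t^2+2E_{t-1}d_t^2)\le3V\big)\le2e^{-z^2/2}$.*

*(ii) If $\sum E_{t-1}d_t^2\le V$ almost surely and $0<\epsilon\le1$, then*

$$\Pr\Big(\Big|\sum d_t\Big|\ge z\sqrt V,\ \max_t|d_t|\le b\Big)\le2e^{-z^2/(2+2\epsilon)}+e^{-\epsilon^2V/(4b^2)}.$$

**Proof.** The function $\ln(1+x+x^2/3)-x+x^2/6$ vanishes at zero and has derivative $x^3/(9+9x+3x^2)$. Hence $e^{x-x^2/6}\le1+x+x^2/3$ for all real $x$. It follows that $\exp\{\alpha\sum d_t-\alpha^2\sum(d_t^2+2E_{t-1}d_t^2)/6\}$ is a supermartingale. Markov's inequality with $\alpha=\pm z/\sqrt V$ gives (i).

For (ii), let $U_t=\min(d_t^2/b^2,1)$. By convexity, $E_{t-1}e^{\epsilon U_t/2}\le\exp\{(e^{\epsilon/2}-1)E_{t-1}U_t\}$. Since $e^{\epsilon/2}-1-\epsilon/2\le\epsilon^2/4$, Markov's inequality gives

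$$\Pr\Big(\sum U_t>(1+\epsilon)V/b^2\Big)\le e^{-\epsilon^2V/(4b^2)}.$$

Outside this event, $\max_t|d_t|\le b$ implies $\sum d_t^2\le(1+\epsilon)V$. Now apply (i) with $(1+\epsilon)V$ in place of $V$. ∎

**Lemma A2.** *Let Assumptions 1–3 hold and $m\le T/\ell^2$. The following events are overwhelming.*

*(i) All $|x_{it}|$ and $|u_t|$ are at most $D$, and $\max_t|g_t|\le CD\sqrt m\,\|g\|_*$ for all $i$ and $g\in\mathcal H_i$.*

*(ii) For all $i$ and all $g,\tilde g\in\mathcal H_i$, $\ |T^{-1}\mathbf g'\tilde{\mathbf g}-\langle g,\tilde g\rangle|\le\Delta\|g\|_*\|\tilde g\|_*$.*

*(iii) For all $i$, all $S\subseteq B$, and all $g,\tilde g\in\mathcal H_i$ that are orthogonal under $\langle\cdot,\cdot\rangle$ to $1$ and to $x_j$, $j\in S$,*

$$|\mathbf g'\mathbf M_S\tilde{\mathbf g}-\mathbf g'\tilde{\mathbf g}|\le2T\Delta^2\|g\|_*\|\tilde g\|_* .$$

*(iv) For any one given nonrandom combination $g\in\mathcal H_0$,*

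$$\max_{i\le n}|T^{-1}\mathbf x_i'\mathbf g-\langle x_i,g\rangle|\le CD\sqrt{L/T}\,\|g\|_* .$$

**Proof.** (i) Let $\mathcal E$ be the event that all $|x_{it}|$ and $|u_t|$ are at most $D$. It is overwhelming by Assumption 3 and a union bound. Fix $i$, and let $z_t$ collect the distinct generators of $\mathcal H_i$, of which there are at most $m+3$. The matrix $Q=T^{-1}\sum E(z_tz_t')$ is block diagonal, with blocks $1$, $\Sigma$, $\sigma^2$ and, if $i>m$, $\sigma_{ii}$. Its eigenvalues are therefore at least $c$. On $\mathcal E$, the vector $w_t=Q^{-1/2}z_t$ satisfies $\|w_t\|^2\le b:=CmD^2$. Since $|g_t|\le\|w_t\|\,\|g\|_*$, (i) follows.

(ii) We use the matrix Freedman inequality (Tropp, 2011, Theorem 1.2). For symmetric $N\times N$ martingale differences with $\|Y_t\|\le b$ and $\|\sum E_{t-1}Y_t^2\|\le V$, it gives

$$\Pr\Big(\Big\|\sum Y_t\Big\|\ge z\Big)\le2N\exp\Big(-\frac{z^2}{2V+2bz/3}\Big).$$

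Let $H_t=w_tw_t'I(\|w_t\|^2\le b)$ and $Y_t=H_t-E_{t-1}H_t$. Assumption 2 gives $\sum E_{t-1}w_tw_t'=TI$, so we may take $V=bT$. As $bL=o(T)$, the event $\|\sum Y_t\|\le C\sqrt{bTL}$ is overwhelming.

The truncation error $\|TI-\sum E_{t-1}H_t\|$ has expectation at most

$$\sum_tE\big[\|w_t\|^2I(\mathcal E^c)\big]\le CTm\Pr(\mathcal E^c)^{1/2}.$$

By Markov's inequality it is at most one on an overwhelming event. On $\mathcal E$ we have $H_t=w_tw_t'$. Hence $\|T^{-1}\sum w_tw_t'-I\|\le\Delta$, which is (ii).

(iii) The vector $\mathbf g_0=(\mathbf I-\mathbf M_S)\mathbf g$ corresponds to a combination $g_0$ of $1$ and $x_j$, $j\in S$. Part (ii) holds for all coefficient vectors at once, so it applies to $g_0$. For $\Delta\le1/2$,

$$\|\mathbf g_0\|^2=\mathbf g_0'\mathbf g\le T\Delta\|g_0\|_*\|g\|_*\le\sqrt{2T}\,\Delta\|\mathbf g_0\|\,\|g\|_* .$$

The same bound holds for $\tilde g$, and the Cauchy–Schwarz inequality gives (iii).

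(iv) Take $\|g\|_*=1$. The variables $d_t=x_{it}g_t-E(x_{it}g_t)$ are martingale differences. On the events (i) and (ii), $\sum d_t^2\le2D^2\|\mathbf g\|^2+CT\le CD^2T$. Also,

$$\sum E_{t-1}d_t^2\le D^2T+\sum E_{t-1}\big[x_{it}^2g_t^2I(|x_{it}|>D)\big].$$

The last sum has expectation at most $CTm\Pr(\mathcal E^c)^{1/2}$, so it too is at most one on an overwhelming event. Apply Lemma A1(i) with $V=CD^2T$ and $z=C\sqrt L$. ∎

**Lemma A3.** *Let $a_1,\dots,a_m$ be vectors in an inner product space such that, for all real coefficients,*

$$\Big\|\sum_{i\in B}b_ia_i\Big\|^2\ge\frac\lambda2\sum_{i\in B}b_i^2,\qquad\Big\|\sum_{i\in K}b_ia_i\Big\|^2\le2\Lambda\sum_{i\in K}b_i^2 .$$

*Let $\mu_S$ be the residual of $\sum_{i\in K}\beta_ia_i$ on $\{a_j:j\in S\}$. Suppose that $S\subseteq S'\subseteq B$, $K\not\subseteq S$, and*

$$\sum_{h\in K\setminus S'}|\beta_h\langle a_h,\mu_S\rangle|\le\tfrac12\|\mu_S\|^2.\tag{A.2}$$

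*Then $S'\setminus S$ contains a signal. Moreover, a nested sequence that starts at $\emptyset$, and satisfies (A.2) at each step taken while a signal is missing, contains $K$ after at most $\bar P$ steps.*

**Proof.** Put $F=\|\mu_S\|^2$ and $G=\sum_{h\in K\setminus S}\beta_h^2$, and define $F',G'$ likewise for $S'$. Then $F\ge\lambda G/2>0$ and $F=\sum_{h\in K\setminus S}\beta_h\langle a_h,\mu_S\rangle$. Let $w$ be the sum of $\beta_ha_h$ over the signals in $S'\setminus S$. Since $w$ is orthogonal to $\mu_{S'}$, (A.2) gives

$$F/2\le\langle w,\mu_S\rangle=\langle w,\mu_S-\mu_{S'}\rangle\le\sqrt{2\Lambda(G-G')(F-F')}.$$

In particular $w\neq0$, which proves the first claim and the bound of $k$ steps.

Squaring and using $F^2\ge\lambda FG/2$ yields $(1-F'/F)(1-G'/G)\ge1/(16\Omega)$. For $x,y\in[0,1]$ we have $\sqrt{xy}+\sqrt{(1-x)(1-y)}\le1$. Hence

$$\sqrt{F'G'}\le\Big(1-\frac1{4\sqrt\Omega}\Big)\sqrt{FG}.$$

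Initially $\sqrt{FG}\le\sqrt{2\Lambda}\,\|\beta\|^2$. While a signal is missing, $\sqrt{FG}\ge\sqrt{\lambda/2}\,\beta_{\min}^2$. Comparing these bounds gives the second term of (3). ∎

**Lemma A4.** *Let $r_0,\dots,r_J$ be nonzero residuals of one vector on increasing subspaces, with $\|r_0\|\le Cn\|r_J\|$. Put $e_j=r_j/\|r_j\|$. For $0<\nu\le1$ there are at most $CL/\nu$ indices, called anchors, such that every $j$ has an anchor $j^\circ$ with $\|e_j-e_{j^\circ}\|^2\le2\nu$.*

**Proof.** Group the indices by the value of $\lfloor\nu^{-1}\ln(\|r_0\|/\|r_j\|)\rfloor$, and take the first index of each group as its anchor. Nesting gives $\langle e_j,e_{j^\circ}\rangle=\|r_j\|/\|r_{j^\circ}\|\ge e^{-\nu}\ge1-\nu$. ∎

### A.3 Proofs of Propositions and Theorems

#### A.3.1 Proof of Proposition 1

Noise variables are orthogonal to $\mathcal H_0$, so the path stays in $B$. Apply Lemma A3 with $a_i=x_i$ and the population inner product. For $h\in K\setminus S$, $\theta_h(S)$ is a positive multiple of $\langle x_h,\mu_S\rangle$. The left side of (A.2) is therefore zero along the path. Hence the path does not stop while a signal is missing, and contains $K$ within $\bar P$ steps. Once $K\subseteq S$, we have $\eta_S=u/\sigma$, all net impacts vanish, and the path stops. ∎

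#### A.3.2 Proof of Theorem 1

In both cases $m\le T/\ell^2$, and we work on the events of Lemma A2. Part (c) follows at once from (b), so we prove (a) and (b).

**Case (I).** It suffices to show that, at each of the nonrandom sets $S_0,\dots,S_{P_0}$, the significant covariates are exactly those with nonzero net impact. Induction and Proposition 1 then give the result.

Fix such a set $S$ and $i\notin S$, and write $v=v_{i,S}$, $\eta=\eta_S$. The vectors $\mathbf M_S\mathbf x_i$ and $\mathbf r_S$ are positive multiples of $\mathbf M_S\mathbf v$ and $\mathbf M_S\boldsymbol\eta$. Also $\sqrt T\Delta^2\le CD^2L/\ell\to0$. Lemma A2(ii) and (iii) thus give, uniformly,

$$\sqrt T\,R_i(S)=(1+o(1))\big(T^{-1/2}\mathbf v'\boldsymbol\eta+o(1)\big).\tag{A.3}$$

Suppose that $\theta_i(S)\ne0$. The coefficients of $v$ have $L_1$ norm at most $C(1+\|\gamma_{i,S}\|_1)$. Lemma A2(iv) with $g=\eta$, and Assumption 4(ii), give

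$$|T^{-1}\mathbf v'\boldsymbol\eta-\theta_i(S)|\le C(1+\|\gamma_{i,S}\|_1)D\sqrt{L/T}\le|\theta_i(S)|/2 .$$

Then $\sqrt T|R_i(S)|\ge\ell/3$, and $i$ is significant by (A.1).

Suppose that $\theta_i(S)=0$. The martingale differences $d_t=v_t\eta_t-E(v_t\eta_t)$ sum to $\mathbf v'\boldsymbol\eta$, and Assumption 4(i) gives $\sum E_{t-1}d_t^2\le T$. Since $|E(v_t\eta_t)|\le Cm$, Lemma A2(i) gives $|d_t|\le b:=CmD^2$. Moreover $T/b^2\ge cL^4$. Choose $\epsilon\in(0,1]$ with $1/(1+\epsilon)>\varkappa$. By Lemma A1(ii), the event

$$T^{-1/2}|\mathbf v'\boldsymbol\eta|\ge\sqrt{(2-o(1))\bar\delta L}\tag{A.4}$$

has probability at most $n^{-\bar\delta/(1+\epsilon)+o(1)}$. By (A.1) and (A.3), significance implies (A.4).

It remains to count these events. The first stage has at most $n$. The later stages have at most $mP_0\le n\ell$ with $i\in B$.

For a noise variable, $v=x_i/\sqrt{\sigma_{ii}}$ at every stage. The population residuals of $y$ have norms between $\sigma$ and $Ck$, so Lemma A4 applies with $\nu=1/(D^2L)$. Lemma A2(iv) with $g=\eta_{S_j}-\eta_{S_{j^\circ}}$ gives

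$$T^{-1/2}|\mathbf x_i'(\boldsymbol\eta_{S_j}-\boldsymbol\eta_{S_{j^\circ}})|\le CD\sqrt{L\nu}\le C .$$

Thus (A.4) at $S_j$ implies (A.4) at its anchor, with a different $o(1)$ term. There are $O(D^2L^2)$ anchors. The later stages therefore require only $n^{1+o(1)}$ events in total, and a union bound gives $O(\pi_n)$.

**Case (II), signals.** Suppose that the restricted run is at a set $S$ with $K\not\subseteq S$. Let $S'$ be the set after the next stage, with $S'=S$ if the run stops. We verify (A.2) for $a_i=\mathbf M_\emptyset\mathbf x_i$ and the inner product $T^{-1}\mathbf a'\mathbf b$. The norm conditions of Lemma A3 follow from Lemma A2(ii).

With $F$ and $G$ as in the proof of Lemma A3, we have $\mathbf r_S=\mu_S+\mathbf M_S\mathbf u$ and $\|\mathbf r_S\|\le C\sqrt T(\sqrt F+1)$. Each $h\in K\setminus S'$ is insignificant and has $\|\mathbf x_h\|\le C\sqrt T$. By (A.1),

$$|\mathbf x_h'\mathbf r_S|\le C\sqrt{TL}\,(\sqrt F+1).$$

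Let $g$ be the unscaled population residual of $x_h$ on $S$. Its coefficients have $L_1$ norm at most $\Gamma$. Lemma A2(iii), and (iv) applied to $u$, give

$$|\mathbf x_h'\mathbf M_S\mathbf u|=|\mathbf g'\mathbf M_S\mathbf u|\le\Gamma\max_j|\mathbf x_j'\mathbf u|+CT\Delta^2\le C\big(\Gamma D\sqrt{TL}+D^2mL\big).$$

This bound holds for all $S$ at once, so the randomness of $S$ does not matter. Combining the last two displays with the condition on $\beta_{\min}$,

$$T^{-1}|\mathbf x_h'\mu_S|\le C\sqrt{LF/T}+C\beta_{\min}/L .$$

The sum $\sum_{h\in K\setminus S}|\beta_h|$ is at most both $\sqrt{kG}$ and $G/\beta_{\min}$, and $G\le2F/\lambda$. The left side of (A.2) is therefore at most $CF(\sqrt{kL/T}+1/L)$, which is below $F/2$ for large $n$. By Lemma A3, the restricted run selects all signals within $\bar P$ stages.

**Case (II), noise variables.** Condition on a value of $\mathbf W$ for which Lemma A2(i) and (ii) hold on $\mathcal H_0$. The restricted run is then fixed. Let $\mathbf e_j=\mathbf r_{\tilde S_j}/\|\mathbf r_{\tilde S_j}\|$. Each residual corresponds to an element of $\mathcal H_0$ with coefficient one on $u$. Hence

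$$cT\le\|\mathbf r_{\tilde S_j}\|^2\le\|\mathbf y\|^2\le CTk^2,\qquad\max_t|e_{jt}|\le CD\sqrt{m/T}.$$

Lemma A4 with $\nu=1/(D^2L)$ gives $O(D^2L^2)$ anchors.

Fix $i>m$. By Assumptions 2 and 5, given $\mathbf W$ the $x_{it}$ are martingale differences in their own filtration, with conditional variance $\sigma_{ii}$. We intersect the following events with $\{\max_t|x_{it}|\le D\}$.

First apply Lemma A1(i) to $d_t=(e_{jt}-e_{j^\circ t})x_{it}$, with $V=2\nu D^2=2/L$ and $z=C\sqrt L$. It shows that

$$|\mathbf x_i'(\mathbf e_j-\mathbf e_{j^\circ})|\le C\quad\text{for all }i>m\text{ and }j\le J\tag{A.5}$$

on an overwhelming event.

Next apply Lemma A1(ii) to $d_t=e_{jt}x_{it}$, with $V=\sigma_{ii}$ and $b=CD^2\sqrt{m/T}$, so that $V/b^2\ge cL^4$. For each $j$, the event

$$|\mathbf x_i'\mathbf e_j|\ge\sqrt{(2-o(1))\bar\delta L\sigma_{ii}}\tag{A.6}$$

has conditional probability at most $n^{-\bar\delta/(1+\epsilon)+o(1)}$, with $\epsilon$ chosen as before.

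Since $x_i$ is orthogonal to $\mathcal H_0$, Lemma A2(ii) gives $\|\mathbf M_S\mathbf x_i\|^2\ge(1-\Delta)T\sigma_{ii}$ for all $S\subseteq B$. By (A.1), significance at $\tilde S_j$ then implies (A.6). By (A.5), it also implies (A.6) at the anchor. We thus need $n$ events with exponent $\delta$ and $O(nD^2L^2)$ with exponent $\delta^*$. A union bound, followed by integration over $\mathbf W$, shows that OCMT differs from the restricted run with probability $O(\pi_n)$. ∎

#### A.3.3 Proof of Theorem 2

Consider an $N_1\times N_2$ standard Gaussian matrix with $N_2\le N_1$. Its singular values lie within $\sqrt{N_2}+z$ of $\sqrt{N_1}$ with probability at least $1-2e^{-z^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Apply this to the demeaned and whitened $\mathbf W$, with $N_1=T-1$, $N_2=m+1$ and $z=(1-\sqrt\rho)\sqrt T/2$. On an overwhelming event,

$$cT\|g\|_*^2\le\|\mathbf M_\emptyset\mathbf g\|^2\le CT\|g\|_*^2\quad\text{for all }g\in\operatorname{span}(x_1,\dots,x_m,u).\tag{A.7}$$

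**Signals.** Fix $h\in K$. Run OCMT on $B\setminus\{h\}$ with the original critical values, and let $S$ be the final set and $\mathbf r=\mathbf r_S$. Let $\zeta$ be the population residual of $x_h$ on $B\setminus\{h\}$, with variance $\tau^2\in[\lambda,C]$. Define

$$w=\sigma^2\zeta-\beta_h\tau^2u .$$

This variable is uncorrelated with $\beta_h\zeta+u$ and with every $x_j$, $j\in B\setminus\{h\}$. By Gaussianity, $\mathbf w$ is independent of these covariates and $\mathbf y$ jointly, and hence of $\mathbf r$. Its entries are i.i.d. normal with bounded variance. So $|\mathbf w'\mathbf r|\le C\sqrt L\,\|\mathbf r\|$ on an overwhelming event.

Suppose that the restricted run never selects $h$. It then coincides with the run just described, and every $j\in B\setminus S$ is insignificant at $S$. By (A.1) and (A.7),

$$\max_{j\in B}|\mathbf x_j'\mathbf r|\le C\sqrt L\,\|\mathbf r\|,\qquad\|\mathbf r\|^2\ge cT\Big(1+\sum_{j\in K\setminus S}\beta_j^2\Big).$$

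The first bound gives $|\boldsymbol\zeta'\mathbf r|\le C\Gamma\sqrt L\,\|\mathbf r\|$. Since $\mathbf y'\mathbf r=\|\mathbf r\|^2$, the two bounds together give, for small enough $c_0$,

$$\mathbf u'\mathbf r=\|\mathbf r\|^2-\sum_{j\in K\setminus S}\beta_j\mathbf x_j'\mathbf r\ge\big(1-C\sqrt{kL/T}\big)\|\mathbf r\|^2\ge c\sqrt T\,\|\mathbf r\|.$$

But

$$|\beta_h|\tau^2\,\mathbf u'\mathbf r\le\sigma^2|\boldsymbol\zeta'\mathbf r|+|\mathbf w'\mathbf r|\le C\Gamma\sqrt L\,\|\mathbf r\|.$$

Hence $|\beta_h|\le C\Gamma\sqrt{L/T}$, which contradicts (5) for large $C_0$. A union bound over $h$ shows that the restricted run selects all signals with probability $1-O(n^{-\delta-\delta^*})$.

**Noise variables.** Condition on $\mathbf W$ satisfying (A.7), and define $\mathbf e_j$ as before. Lemma A4 with $\nu=1/L$ gives $O(L^2)$ anchors. Each noise vector is conditionally $N(0,\sigma_{ii}\mathbf I)$, so (A.5) is overwhelming.

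Also, $\|\mathbf M_{\tilde S_j}\mathbf x_i\|^2/\sigma_{ii}$ is chi-squared with $T-1-|\tilde S_j|\ge cT$ degrees of freedom. Since $L=o(T)$, it is at least $(1-o(1))(T-|\tilde S_j|)$ for all $i$ and $j$ on an overwhelming event. By (A.1) and (A.5), significance at $\tilde S_j$ implies

$$(\mathbf x_i'\mathbf e_{j^\circ})^2/\sigma_{ii}\ge(2-o(1))\,(1-|\tilde S_j|/T)\,\bar\delta L .$$

The left side is the square of a standard normal variable. The first stage thus contributes probability at most $n^{1-\delta+o(1)}$. The later stages contribute at most $CL^2n^{1-(1-\rho)\delta^*+o(1)}$. ∎

**Proof of Remark 3.** For a noise variable and a fixed $S\subseteq B$, (2) shows that, given $\mathbf W$,

$$t_i(S)\overset{d}{=}Z\big/\sqrt{\chi^2_{T-|S|-2}/T},\tag{A.8}$$

where $Z$ is standard normal and independent of the denominator. If $L^3=o(T)$, the denominator for $S=\emptyset$ is $1+o(1/L)$ on an overwhelming event. Each first-stage test with $\delta=1$ then has size $(1+o(1))p/n$, so the first stage contributes at most $p+o(1)$. The later-stage contribution tends to zero because $2(1-\rho)>1$. ∎

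#### A.3.4 Proof of Proposition 2

In every design $\Sigma$ is the identity, or the identity plus a matrix of ones, and $u_t$ is uncorrelated with all covariates. Assumptions 1–3 follow directly.

In (a) and (c), each covariate in $B$ has correlation at least $1/\sqrt6$ with $y_t$. By Bernstein's inequality for the sample moments, all these sample correlations exceed $1/3$ with probability $1-O(me^{-cT})$. The first stage then selects all of $B$. Up to an event of vanishing probability, $\mathcal A_0$ therefore requires every noise variable to be insignificant at both $\emptyset$ and $B$.

(a) Given $\mathbf W$, the statistics $t_i(S)$, $i>m$, are independent with law (A.8). Put $N=T-|S|-2$. Since $\Pr(\chi_N^2\le N)\ge1/2$, each is significant with probability at least

$$\tfrac12\Pr\big(|Z|>c_p(n,\bar\delta)\sqrt{N/T}\big)=n^{-\bar\delta N/T+o(1)}.$$

There are at least $n/2$ noise variables. Take $S=\emptyset$ if $\delta<1$, and $S=B$ if $(1-\rho)\delta^*<1$. Some noise variable is then significant with probability tending to one.

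(b) Put $V=1+k\beta_1^2$. For $h\in K$, write $x_{ht}=\beta_1y_t/V+\zeta_t$, where $\zeta_t$ is normal, independent of $y_t$, and has variance $1-\beta_1^2/V$. Substitution in (2) and concentration of chi-squared variables give, uniformly in $h$,

$$|t_h(\emptyset)|\le(1+o_p(1))\Big(|Z_h|+\sqrt{T\beta_1^2/(1+(k-1)\beta_1^2)}\Big),$$

where each $Z_h$ is standard normal. The square root is $o(\sqrt L)$ under either condition. Also $\max_h|Z_h|\le\sqrt{2L}$ with probability tending to one. As $\delta>1$, no signal enters at the first stage. The procedure then either stops or admits a noise variable.

(c) The population path has $S_1=B$ and $P_0=1$. Assumption 4(ii) holds for $i\in B$ at $S_0$, because $\ell/\sqrt T\to0$. Assumption 4(i) holds for each noise variable, because $x_{it}^2=1$.

Let $\mathbf P=\mathbf I-\mathbf M_B$ and $\mathbf V=\operatorname{diag}(\varsigma_1,\dots,\varsigma_T)$. By Lemma A2(ii), $\mathbf P$ has rank $m+1$ with probability tending to one. Its range then contains the $m-2$ linearly independent vectors $\mathbf x_i-\mathbf x_2$, $3\le i\le m$. These vanish wherever $\varsigma_t=-1$, so $\mathbf V$ fixes them. Hence $\operatorname{tr}(\mathbf{PV})\ge(m-2)-3$.

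The sign vector $\mathbf x_n$ is independent of $(\mathbf P,\mathbf V)$. Conditionally on these matrices, $\mathbf x_n'\mathbf P\mathbf u=\mathbf x_n'\mathbf{PV}\mathbf x_n$ has mean $\operatorname{tr}(\mathbf{PV})$ and variance at most $2\operatorname{tr}(\mathbf{PV}^2\mathbf P)=2(m+1)$. Also $\mathbf x_n'\mathbf u=\sum\varsigma_t=O_p(\sqrt T)$. Therefore

$$\mathbf x_n'\mathbf r_B=\mathbf x_n'\mathbf u-\mathbf x_n'\mathbf P\mathbf u\le-m+O_p(\sqrt T).$$

Since $\|\mathbf x_n\|=\|\mathbf u\|=\sqrt T$, (2) gives $|t_n(B)|\ge m/\sqrt T-O_p(1)$. This exceeds $c_p(n,\delta^*)$ with probability tending to one.

(d) Let $\mathbf e=\mathbf r_\emptyset/\|\mathbf r_\emptyset\|$. Given $\mathbf y$ and the $\varsigma_t$, the variables $\mathbf x_i'\mathbf e$, $i\ge2$, are independent centred normals with variance

$$\sum_t\varsigma_t^2e_t^2\to_p\frac{E(\varsigma_t^2y_t^2)}{E(y_t^2)}=\frac{1+\omega}2 .$$

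By Bernstein's inequality, $\max_i\|\mathbf x_i\|^2\le(1+o_p(1))T$. Since $|t_i(\emptyset)|\ge\sqrt T|\mathbf x_i'\mathbf e|/\|\mathbf x_i\|$, the largest noise statistic is at least $(1-o_p(1))\sqrt{(1+\omega)L}$. Because $1+\omega>2\delta$, it exceeds $c_p(n,\delta)$ with probability tending to one. ∎
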